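# Gaussian Noise Is Optimal for Certifying Confidence in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing can certify the confidence of a prediction from the distribution of the base classifier's scores under noise. We determine how far this certificate can be improved by changing the noise, or by knowing that the base classifier is Lipschitz. An $L$-Lipschitz score falls by at most $LR$ within radius $R$. We measure a certificate by the largest factor, over all scores and radii, by which its certified drop exceeds $LR$. For every norm on $\mathbb R^d$, the best factor over all noise densities and all certificates computed from the score distribution is *exactly* the Banach–Mazur distance from that norm to the Euclidean one. Gaussian noise attains it. For $\ell_p$ the factor is $d^{|1/2-1/p|}$, and when $d\ge2$ only isotropic Gaussians attain it. In particular, $\ell_1$ loses as much as $\ell_\infty$, and Laplace and uniform noise are strictly worse for $\ell_1$ than Gaussian noise. The lower bound is witnessed by linear scores, assumes no moments or smoothness of the noise, and has an explicit form at every radius.

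## 1 Introduction

A small, deliberately chosen change to the input of a neural network can change its prediction [2]. Randomized smoothing [3, 4] averages the network over random noise and proves that the average moves slowly. Kumar, Levine, Feizi and Goldstein [1] used it to certify confidence scores. Their certificate takes the whole cumulative distribution function (CDF) of the score under Gaussian noise as input. When the score varies little across the noise cloud, it is much stronger than a bound based on the mean.

Two questions arise from that paper. First, its proof adapts to noise of any shape, so one could match the noise to the threat model. This is standard for label certificates, where Laplace and uniform noise are used against $\ell_1$ attacks [3, 5]. Second, its conclusion suggests strengthening the certificate with properties of the base classifier. The most studied such property is a Lipschitz constant.

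The two questions have a common yardstick. If the score is $L$-Lipschitz in the attacker's norm, its smoothed version falls by at most $LR$ within radius $R$, whatever the noise. A certificate that sees only the scores may have to concede a larger drop. We call the worst ratio between the two the *loss* of the noise. The loss does not depend on the noise level, so it compares noise shapes without any convention such as matching their variances.

In this work, we compute the smallest possible loss for every norm in every dimension. It equals the Banach–Mazur distance $\gamma$ to Euclidean space. The upper bound follows from classical Gaussian rearrangement, which also shows that a Lipschitz constant adds nothing to the exact CDF certificate of [1] for $\ell_2$ attacks. Our main contribution is the matching lower bound for arbitrary noise, with its equality case. A confidence certificate integrates over all score levels. We bound this integral from below by the exponential of a difference of two entropies, and then show that the difference is nonnegative for some linear score and some attack direction.

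**Related work:** The dimension barriers in [5, 6, 7] concern label certificates and hold up to constant factors. Among $\ell_p$ norms they apply to $p>2$. The general bound of Yang et al. [5] uses the cotype-2 constant, which is bounded for $\ell_1$. Delattre et al. [8, 9] strengthen mean-based certificates with a Lipschitz constant. Methods that use the locations of the samples or a second noise distribution [10, 11, 12] see more than the score distribution, and our lower bound does not cover them.

The closest lower bounds we know come from differential privacy. Factorization norms determine, up to constants, the variance needed to answer linear queries [13, 14], and Gaussian noise is asymptotically optimal for $\ell_2$ sensitivity in high dimension [15]. Variance bounds do not imply ours. By Cauchy–Schwarz, the certified drop is *at most* a standard deviation times the square root of a $\chi^2$-divergence, and we need to bound the drop from below.

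Our proof combines Ader's contact-point decomposition [16, 17] with the Brascamp–Lieb inequality, following the way Ball [18] used John's decomposition. Matching conditional quantiles along parallel lines goes back to Knothe [19].

## 2 Background and Notation

The attacker's norm $\|\cdot\|$ on $\mathbb R^d$ has unit ball $K$ and dual unit ball $K^\circ$. Lipschitz constants refer to this norm. We write $|\cdot|$ for the Euclidean norm, and *unit vector* always means $|u|=1$. We use $\Phi$ for the standard normal CDF, $h$ for differential entropy, and $Z$ for a standard Gaussian vector.

A *noise* is any random vector $\delta$ with a density $\mu$. A *score* is a Borel function $f:\mathbb R^d\to[0,1]$. After rescaling, this covers both the prediction score and the margin of [1]. At an input $x$, put
$$\bar f(x)=\mathbb E f(x+\delta),\qquad F(s)=\mathbb P(f(x+\delta)\le s),$$
and let $F^{-1}(q)=\min\{s\in[0,1]:F(s)\ge q\}$. The best certificate that can be computed from $F$ is
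$$C_R(f,x)=\inf\{\bar g(x+v):\ \|v\|\le R,\ g\text{ is a score and } g(x+\delta)\text{ has CDF }F\}.$$
A procedure that sees only independent samples of the score cannot tell $f$ from any such $g$. If it is valid for all base classifiers with probability $1-\alpha$, it therefore exceeds $C_R(f,x)$ with probability at most $\alpha$, however many samples it draws.

The *certified drop* is $\Delta_R(f,x)=\bar f(x)-C_R(f,x)$. To compute it, let
$$J_v(q)=\sup\{\mathbb P(\delta+v\in E):\ \mathbb P(\delta\in E)=q\}-q .$$
The Neyman–Pearson argument of [1] gives
$$\Delta_R(f,x)=\sup_{\|v\|\le R}\int_0^1J_v(F(s))\,ds. \tag{1}$$
If $\tau_v$ is the total variation distance between $\delta$ and $\delta+v$, then
$$\tau_v\min(q,1-q)\le J_v(q)\le\tau_v. \tag{2}$$
Appendix A proves both facts. For $\delta=SZ$ with $S$ invertible, $J_v(q)=\Phi(\Phi^{-1}(q)+|S^{-1}v|)-q$ [4]. Thus for $\ell_2$ attacks and $S=\sigma I$, the quantity $C_R$ is the certificate of [1] with the exact CDF and arbitrarily fine levels.

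The *loss* of a noise is
$$\Lambda(\delta)=\sup\frac{\Delta_R(f,x)}{LR},$$
where the supremum is over $L,R>0$, inputs $x$ and $L$-Lipschitz scores $f$. Adding a constant vector to $\delta$ does not change it.

Finally, for a compact set $W\subset\mathbb R^d$ containing a nonzero vector, define
$$\kappa(S,W)=\max_{v\in K}|S^{-1}v|\cdot\max_{w\in W}|S^Tw|,\qquad \gamma(W)=\inf_{S\text{ invertible}}\kappa(S,W).$$
When $W=K^\circ$ we write $\kappa(S)$ and $\gamma$. Since $\max_{w\in K^\circ}|S^Tw|=\max_{|z|\le1}\|Sz\|$, the number $\gamma$ is the Banach–Mazur distance from $(\mathbb R^d,\|\cdot\|)$ to Euclidean space.

## 3 Limits of Certifying Confidence Scores

Consider an $\ell_1$ attacker and a linear score with weights proportional to $(1,\dots,1)$. Under isotropic Gaussian noise, it has the same score distribution as the one with weights $(\sqrt d,0,\dots,0)$. The second score is $\sqrt d$ times more sensitive to the attack, so the certificate must concede a factor of $\sqrt d$.

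This example relies on rotation invariance, and one might hope that a noise without that symmetry would avoid it. However, the score that imitates $f$ need not be linear. We first establish what Gaussian noise guarantees and then show that no other noise has a smaller loss.

### 3.1 A baseline using Gaussian noise

The following theorem applies Gaussian isoperimetry and rearrangement [20, 21] to certificates. Its proof is in Appendix B.

**Theorem 1.** *Let $\delta=SZ$, let $f$ be an $L$-Lipschitz score, and fix $x$. There are a $\kappa(S)L$-Lipschitz score $g$, with the same score distribution as $f$ at $x$, and a vector $v_0\in K$ such that $\bar g(x+Rv_0)=C_R(f,x)$ for all $R>0$. Consequently,*
$$C_R(f,x)\ge\bar f(x)-\kappa(S)LR .$$

For $\ell_2$ attacks and isotropic noise, $\kappa(S)=1$. The CDF certificate then matches the Lipschitz bound without knowing $L$. Moreover, its worst case is itself $L$-Lipschitz, so no valid bound computed from $F$ and $L$ can beat it. This includes every bound computed from the mean score and a global Lipschitz constant. These statements concern the exact CDF. With finitely many samples, knowing $L$ can still help to estimate its tails.

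### 3.2 A matching lower bound

The hard instances are the clipped linear scores
$$f_{w,L}(z)=\min\{1,\max\{0,\tfrac12+L\langle w,z-x\rangle\}\}.$$
Let $F_w$ be the CDF of $\langle w,\delta\rangle$. Substituting $s=\frac12+Lt$ in (1) gives an integral over $|t|\le1/(2L)$. Letting $L\downarrow0$, monotone convergence yields
$$D_R(W):=\sup_{w\in W,\,L>0}\frac{\Delta_R(f_{w,L},x)}{L}=\sup_{w\in W}\ \sup_{\|v\|\le R}\int_{\mathbb R}J_v(F_w(t))\,dt. \tag{3}$$
For $\delta=SZ$ the integral equals $|S^{-1}v|\,|S^Tw|$, so
$$D_R(W)=\kappa(S,W)\,R\quad\text{for every }R. \tag{4}$$

Let $U$ be uniform on $(0,1)$ and independent of $\delta$. We measure how detectable shifts of size $R$ are by
$$\eta(R)=\sup_{\|v\|\le R}\mathrm{KL}(\delta\,\|\,\delta+Uv),$$
where KL denotes the Kullback–Leibler divergence between the two laws.

**Theorem 2.** *For every norm, every $W$ and every noise:*

*(a) $D_R(W)\ge e^{-\eta(R)}\,\gamma(W)\,R$ for all $R>0$.*

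*(b) $\liminf_{R\to0}D_R(W)/R\ge\gamma(W)$, with no assumption on $\eta$.*

For $w\in K^\circ$ the score $f_{w,L}$ is $L$-Lipschitz, so $\Lambda(\delta)\ge D_R(K^\circ)/R$ for all $R$. The infimum defining $\gamma$ is attained (Appendix C). Theorems 1 and 2 therefore give the exact answer.

**Corollary 3.** *For every norm on $\mathbb R^d$, $\min_\delta\Lambda(\delta)=\gamma$, and a Gaussian noise attains the minimum.*

In terms of radii, the best Gaussian certifies confidence at least $c$ up to radius $(\bar f(x)-c)/(\gamma L)$. Conversely, for any noise and any $\lambda<\gamma$, some linear score and threshold have a true radius at least $\lambda$ times the certifiable one.

The same number says how accurate a Lipschitz estimate must be in order to help. With the best Gaussian, an estimate that is too large by a factor of $\gamma$ never improves $C_R$. With any noise, an estimate that is too large by a smaller factor sometimes does.

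### 3.3 Proof of Theorem 2

The change of coordinates $(\delta,K,W)\mapsto(S^{-1}\delta,S^{-1}K,S^TW)$ preserves $D_R$, $\eta$ and $\gamma(W)$. We use two known tools, derived in the form we need in Appendices C and D.

**Lemma 4** (after Ader [16, 17]). *Suppose $W$ spans $\mathbb R^d$. After a change of coordinates, there are finitely many unit vectors $u_i,v_j$ with $\gamma(W)u_i\in W$ and $v_j\in K$, and positive weights with $\sum_ia_i=\sum_jb_j=1$, such that*
$$\sum_ia_iu_iu_i^T=\sum_jb_jv_jv_j^T .$$

**Lemma 5** (Brascamp–Lieb, entropy form [22, 23, 24]). *Let $P_k$ be the orthogonal projections onto finitely many subspaces $H_k$, and let $c_k>0$ satisfy $\sum_kc_kP_k=I$. If $\delta$ and all $P_k\delta$ have finite entropy, then*
$$h(\delta)\le\sum_kc_k\,h(P_k\delta).$$
*If equality holds and $\bigcap_k(H_k\cup H_k^\perp)=\{0\}$, then $\delta$ is Gaussian.*

Here $h(P_k\delta)$ is computed inside $H_k$, and is zero if $H_k=\{0\}$.

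**Step 1: reduction to a spanning set.** Let $P$ be the orthogonal projection onto the span of $W$, and replace $\delta$ and $K$ by $P\delta$ and $PK$. Each $F_w$ is unchanged, and $D_R$ and $\eta$ can only decrease by data processing. The value $\gamma(W)$ can only increase: extend any matrix on the span by $tI$ on its orthogonal complement and let $t\to\infty$. So we may assume that $W$ spans $\mathbb R^d$, and we work in the coordinates of Lemma 4.

**Step 2: test sets from conditional quantiles.** Fix a unit vector $v$ and $r>0$. Write $\delta=Y-Bv$ with $Y\perp v$. Let $\mu_y$, $G_y$ and $Q_y$ be the density, CDF and quantile function of $B$ given $Y=y$. Put
$$\mu^r_y(t)=\frac{G_y(t+r)-G_y(t)}{r}.$$
This is the conditional density of $B-rU$, so
$$\mathrm{KL}(\delta\,\|\,\delta+rUv)=\mathbb E\log\frac{\mu_Y(B)}{\mu^r_Y(B)}. \tag{5}$$
By Lebesgue's differentiation theorem, $\mu_Y^r(B)\to\mu_Y(B)$ almost surely as $r\to0$.

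For $0<q<1$, let $E_q=\{y-tv:\ y\perp v,\ t\le Q_y(q)\}$. Since $G_y$ is continuous, $\mathbb P(\delta\in E_q)=q$. Also $\mathbb P(\delta+rv\in E_q)=\mathbb E\,G_Y(Q_Y(q)+r)$. Hence
$$J_{rv}(q)\ge r\,\mathbb E\,\mu_Y^r(Q_Y(q)). \tag{6}$$

Now let $u$ be a unit vector, and let $A=\langle u,\delta\rangle$ have density $\mu_A$ and quantile function $Q_A$. Then $Q_A(U)$ has the law of $A$, and $(Y,Q_Y(U))$ has the law of $(Y,B)$. Restricting the integral below to $\{\mu_A>0\}$, and using $F_u(Q_A(U))=U$ and (6), we get
$$\frac1r\int_{\mathbb R}J_{rv}(F_u(t))\,dt\ \ge\ \frac1r\,\mathbb E\,\frac{J_{rv}(F_u(A))}{\mu_A(A)}\ =\ \frac1r\,\mathbb E\,\frac{J_{rv}(U)}{\mu_A(Q_A(U))}\ \ge\ \mathbb E\,\frac{\mu_Y^r(Q_Y(U))}{\mu_A(Q_A(U))}. \tag{7}$$

**Step 3: all entropies are finite.** For (a) we may assume that $D_R(W)$ and $\eta(R)$ are finite. For (b) we may assume that $D_{R_n}(W)=O(R_n)$ along some sequence $R_n\to0$. Otherwise there is nothing to prove.

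Let $\tau(R)=\sup_{\|v\|\le R}\tau_v$, which is positive. If $m_w$ is a median of $\langle w,\delta\rangle$, then (2) and (3) give, for every $w\in W$,
$$D_R(W)\ge\tau(R)\int_{\mathbb R}\min(F_w,1-F_w)\,dt=\tau(R)\,\mathbb E|\langle w,\delta\rangle-m_w| . \tag{8}$$
Since $W$ spans, $\mathbb E|\delta|<\infty$. So all marginal and conditional entropies of $\delta$ are well defined in $[-\infty,\infty)$.

Next we show that $h(B\mid Y)>-\infty$ for every unit vector $v$.

- In case (a), take $r=R/\|v\|$. Since $\mu_y^r\le1/r$, equation (5) gives $\mathbb E\log\mu_Y(B)\le\eta(R)+\log(1/r)<\infty$.
- In case (b), inequality (8) gives $\tau(R_n)=O(R_n)$. Take $r=R_n/\|v\|$. Integrating (6) over $q$ and using (2), we get $\mathbb E\mu_Y^r(B)\le\tau(R_n)/r=O(1)$. By Fatou's lemma $\mathbb E\mu_Y(B)<\infty$, and so $\mathbb E\log\mu_Y(B)<\infty$.

Apply this to the coordinate directions. By the chain rule, and because conditioning reduces entropy,
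$$h(\delta)\ge\sum_ih\big(\delta_i\mid(\delta_j)_{j\ne i}\big)>-\infty.$$
For any orthogonal projection $P$ we have $h(\delta)\le h(P\delta)+h((I-P)\delta)$. Hence every marginal entropy is finite too.

**Step 4: comparing entropies.** Define
$$\xi(u,v)=h(A)-h(B\mid Y)=h(\langle u,\delta\rangle)+h\big((I-vv^T)\delta\big)-h(\delta).$$
By Jensen's inequality and (5), the last expectation in (7) is at least
$$\exp\big(\mathbb E\log\mu^r_Y(B)+h(A)\big)=\exp\big(\xi(u,v)-\mathrm{KL}(\delta\,\|\,\delta+rUv)\big).$$
If we first apply Fatou's lemma and then Jensen's inequality, we find that its lower limit as $r\to0$ is at least $e^{\xi(u,v)}$.

Take $u=u_i$, $v=v_j$ and $r=R$. Replacing $u_i$ by $\gamma(W)u_i\in W$ multiplies the integral in (7) by $\gamma(W)$. So for every pair $i,j$ we obtain, in cases (a) and (b) respectively,
$$\frac{D_R(W)}R\ge\gamma(W)\,e^{\xi(u_i,v_j)-\eta(R)},\qquad\liminf_{R\to0}\frac{D_R(W)}R\ge\gamma(W)\,e^{\xi(u_i,v_j)}. \tag{9}$$

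It remains to find a pair with $\xi(u_i,v_j)\ge0$. The identity in Lemma 4 can be rewritten as
$$\sum_ia_i\,u_iu_i^T+\sum_jb_j\,(I-v_jv_j^T)=I .$$
Lemma 5 therefore applies to the lines $\mathbb Ru_i$ together with the hyperplanes $v_j^\perp$. It gives
$$\sum_{i,j}a_ib_j\,\xi(u_i,v_j)=\sum_ia_ih(\langle u_i,\delta\rangle)+\sum_jb_jh\big((I-v_jv_j^T)\delta\big)-h(\delta)\ \ge\ 0 . \tag{10}$$
Some $\xi(u_i,v_j)$ is thus nonnegative, and (9) proves both parts. ∎

## 4 Threat models

For the usual threat models, the optimal noise is unique up to scale and translation.

**Theorem 6.** *Let $d\ge2$. Suppose the norm is invariant under a closed group $\mathcal G$ of orthogonal matrices whose only invariant subspaces are $\{0\}$ and $\mathbb R^d$. Then $\gamma=\kappa(I)$, and $\Lambda(\delta)=\gamma$ if and only if $\delta\sim\mathcal N(m,\sigma^2I)$ for some $m$ and some $\sigma>0$.*

For $\ell_p$ with $1\le p\le\infty$, take $\mathcal G$ to be the signed permutations. The optimal loss is then $\kappa(I)=d^{|1/2-1/p|}$.

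*Proof.* A symmetric matrix that commutes with $\mathcal G$ is a multiple of $I$, because its eigenspaces are invariant. An optimal $S$ gives a symmetric $M$ with $\|z\|^2\le z^TMz\le\gamma^2\|z\|^2$ for all $z$. The Haar average of $O^TMO$ over $O\in\mathcal G$ satisfies the same inequalities and is a multiple of $I$. Hence $\gamma=\kappa(I)$, and isotropic Gaussians are optimal by Theorem 1.

For the converse, rescale the norm so that $\max_{v\in K}|v|=1$. Choose unit vectors $u,v$ with $\gamma u\in K^\circ$ and $v\in K$. The Haar averages of $(Ou)(Ou)^T$ and $(Ov)(Ov)^T$ both equal $I/d$. By Carathéodory's theorem, we get a decomposition as in Lemma 4 in which both sides equal $I/d$.

We can arrange that no $u_i$ is parallel to any $v_j$. If $\gamma>1$ this is automatic, since $|\langle u_i,v_j\rangle|\le1/\gamma$. If $\gamma=1$, then $K$ is the Euclidean ball, and we instead use two orthonormal bases with no common line.

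Suppose $\Lambda(\delta)=\gamma$. Step 3 applies, and (9) forces $\xi(u_i,v_j)\le0$ for all $i,j$. So (10) is an equality. Now suppose that a nonzero vector were parallel or orthogonal to each $u_i$ and each $v_j$. Both families span $\mathbb R^d$, so it would be parallel to a member of each, which is impossible. By the equality case of Lemma 5, $\delta$ is Gaussian.

Write its covariance as $\Sigma=SS^T$. By (4), $|S^Tu_i|\,|S^{-1}v_j|\le1$ for all $i,j$. Squaring and averaging with weights $a_ib_j$ gives $\operatorname{tr}(\Sigma)\operatorname{tr}(\Sigma^{-1})\le d^2$. By Cauchy–Schwarz, all eigenvalues of $\Sigma$ are equal. ∎

Theorem 2 also covers noise designed for one particular model. Let $W$ be the finite set of weight vectors of its linear scores. By (4) and Theorem 2(b),
$$\inf_\delta\ \sup_{R>0}\frac{D_R(W)}R=\gamma(W),$$
and Gaussians suffice to approach the infimum. Tuning the covariance to the model can thus lower the loss, but leaving the Gaussian family cannot lower it further.

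## 5 Examples

### 5.1 Does noise matched to the threat help?

For $\ell_1$ attacks the optimal loss is $\sqrt d$. This is about 55 for CIFAR-10 inputs and about 388 for $224\times224\times3$ ImageNet inputs. The two noises usually chosen for $\ell_1$ do worse.

*Laplace noise.* Let the coordinates be independent with density $e^{-|t|/b}/(2b)$. Taking $v=e_1$ in (6) gives $\liminf_{r\to0}J_{rv}(q)/r\ge\min(q,1-q)/b$. With $w=(1,\dots,1)$, Fatou's lemma and the central limit theorem give
$$\Lambda(\delta)\ge\frac{\mathbb E|\delta_1+\dots+\delta_d|}{b}=\Big(\frac2{\sqrt\pi}+o(1)\Big)\sqrt d\approx1.13\sqrt d .$$

*Uniform noise.* If the noise has bounded support, then $J_v(0)>0$ for every $v\ne0$. By (1), even the constant score $\frac12$ has a positive certified drop, so $\Lambda(\delta)=\infty$. The infinite radius for flat classifiers that motivates [1] is lost.

### 5.2 The strength of the bound at a fixed radius

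The loss is a supremum over radii, but Theorem 2(a) shows that it is not caused only by very small ones. By convexity,
$$\eta(R)\le\sup_{\|v\|\le R}\int_0^1\mathrm{KL}(\delta\,\|\,\delta+tv)\,dt .$$
For Gaussian noise and a shift of one standard deviation, the integrand is $t^2/2$. Any noise whose shifts within radius $R$ are no easier to detect than this has $\eta(R)\le1/6$. It loses at least $e^{-1/6}\gamma>0.84\,\gamma$ at that very radius, in every dimension.

Some decaying factor in Theorem 2(a) is necessary, because another noise can win at a single radius far above its own scale. Take the Laplace noise above, an $\ell_1$ attacker, and $R=kb$ with $0<k\le d$. All likelihood ratios are then at most $e^k$.

Let $\|w\|_\infty\le1$, let $g$ have the same score distribution as $f_{w,L}$, and put $X=(\frac12-g)/L$. Then $X(x+\delta)$ is distributed as a symmetric truncation of $\langle w,\delta\rangle$. For $b^2t^2\le\frac12$ it follows that
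$$\mathbb Ee^{tX(x+\delta)}\le(1-b^2t^2)^{-d}\le e^{2db^2t^2}.$$
By Jensen's inequality, $\mathbb EX(x+\delta+v)\le(k+2db^2t^2)/t$ for such $t>0$ and all $\|v\|_1\le R$. Choosing $t=\sqrt{k/(2d)}/b$ gives $D_R(K^\circ)\le\sqrt{8d/k}\,R$, which is below $\sqrt d\,R$ once $k>8$.

## 6 Conclusion

Measured against the Lipschitz bound uniformly over radii, the CDF certificate with Gaussian noise is the best that score distributions allow, in every norm. For $\ell_2$ it already contains everything a Lipschitz constant could supply. For other norms it loses exactly the Banach–Mazur distance, and no additive noise loses less. A smaller loss requires other information, such as the locations of the samples, or a smoothing scheme that is not additive. Finding the optimal noise for one prescribed large radius remains open.

## 7 Broader Impact

A weak confidence certificate in a non-Euclidean norm need not indicate a fragile model, since the gap already appears for linear scores. Our results concern only how much a score can change. They say nothing about whether it is calibrated.

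## A Proof of (1) and (2)

Take $x=0$ and fix $v$. If $g(\delta)$ has CDF $F$, then
$$\bar g(0)-\bar g(v)=\int_0^1\big[\mathbb P(g(\delta+v)\le s)-F(s)\big]\,ds\le\int_0^1J_v(F(s))\,ds .$$

To attain equality, let $\ell(z)=\mu(z-v)/\mu(z)$, with $\ell=\infty$ where $\mu=0$. Rank points by decreasing $\ell$, breaking ties by the first coordinate:
$$\rho(z)=\mathbb P(\ell(\delta)>\ell(z))+\mathbb P(\ell(\delta)=\ell(z),\ \delta_1\le z_1).$$
Since $\delta_1$ has no atoms, $\rho(\delta)$ is uniform on $[0,1]$. The set $\{\rho\le q\}$ contains $\{\mu=0\}$ and lies between $\{\ell>t\}$ and $\{\ell\ge t\}$ for some $t\in[0,\infty]$. By the Neyman–Pearson lemma, its indicator maximizes $\mathbb E\phi(\delta+v)$ among all $\phi:\mathbb R^d\to[0,1]$ with $\mathbb E\phi(\delta)=q$. The score $g=F^{-1}\circ\rho$ satisfies $\{g\le s\}=\{\rho\le F(s)\}$ for $s\in[0,1]$. It therefore has CDF $F$ and attains equality, which proves (1).

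The description as a maximum over functions $\phi$ shows that $J_v$ is concave and nonnegative. Its supremum is $\tau_v$. A nonnegative concave function $J$ on $[0,1]$ satisfies $J(q)\ge J(q_0)\min(q,1-q)$ for all $q$ and $q_0$. This gives (2). ∎

## B Proof of Theorem 1

We use the Gaussian isoperimetric inequality of Borell and of Sudakov and Tsirelson [20]. It says that if $E,E'$ are Borel sets, $\mathbb P(Z\in E)\ge\Phi(t)$, and $E'$ contains the Euclidean $r$-neighborhood of $E$, then $\mathbb P(Z\in E')\ge\Phi(t+r)$.

Take $x=0$. Let $v_0\in K$ maximize $|S^{-1}v|$. Put $\kappa_1=|S^{-1}v_0|$ and $\kappa_2=\max_{|z|\le1}\|Sz\|$, so that $\kappa(S)=\kappa_1\kappa_2$. Define
$$e=-S^{-1}v_0/\kappa_1,\qquad T=F^{-1}\circ\Phi,\qquad g(z)=T(\langle e,S^{-1}z\rangle).$$
Then $g(\delta)$ has CDF $F$, and
$$\mathbb P(g(\delta+Rv_0)\le s)=\Phi(\Phi^{-1}(F(s))+\kappa_1R).$$
By (1) and the Gaussian formula for $J_v$, we have $\bar g(Rv_0)=C_R(f,0)$.

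The function $z\mapsto f(Sz)$ is $\kappa_2L$-Lipschitz in the Euclidean norm. The set $E=\{z:f(Sz)\le T(t)\}$ has Gaussian measure at least $\Phi(t)$. On its $r$-neighborhood, $f(Sz)\le T(t)+\kappa_2Lr$. Isoperimetry gives $F(T(t)+\kappa_2Lr)\ge\Phi(t+r)$, and hence $T(t+r)\le T(t)+\kappa_2Lr$. Since $T$ is nondecreasing, it is $\kappa_2L$-Lipschitz. Thus $g$ and $\bar g$ are $\kappa_1\kappa_2L$-Lipschitz, and
$$C_R(f,0)=\bar g(Rv_0)\ge\bar g(0)-\kappa(S)LR=\bar f(0)-\kappa(S)LR.\qquad∎$$

## C Proof of Lemma 4

The argument is Ader's, as presented in [17] for $W=K^\circ$. Scale $S$ so that $\max_{v\in K}|S^{-1}v|=1$. Along a minimizing sequence, $S^{-1}$ is bounded because $K$ spans $\mathbb R^d$, and $S$ is bounded because $W$ does. So the infimum is attained. Change coordinates so that the minimizer is $I$. Then $\max_K|v|=1$ and $\max_W|w|=\gamma(W)$.

Let $\mathcal V$ be the set of unit vectors in $K$, and $\mathcal U$ the set of unit vectors in $W/\gamma(W)$. Suppose the compact convex hulls of $\{vv^T:v\in\mathcal V\}$ and $\{uu^T:u\in\mathcal U\}$ were disjoint. Then some symmetric matrix $H$ and number $c$ would satisfy $v^THv>c>u^THu$ for all $v\in\mathcal V$ and $u\in\mathcal U$. Replacing $H$ by $H-cI$, we may take $c=0$. For $S=I+tH$ we have, uniformly on $K$ and $W$,
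$$|S^{-1}v|^2=|v|^2-2t\,v^THv+O(t^2),\qquad|S^Tw|^2=|w|^2+2t\,w^THw+O(t^2).$$
Near the maximizers of $|v|$ and $|w|$, the coefficients of $t$ are negative and bounded away from zero. Elsewhere, compactness keeps $|v|$ and $|w|$ away from their maxima. Both maxima therefore decrease for small $t>0$, contradicting minimality. So the two convex hulls intersect, which is the claim. ∎

## D Proof of Lemma 5

Discard any $H_k=\{0\}$. For probability densities $\mu_k$ on $H_k$, put
$$\pi(z)=\prod_k\mu_k(P_kz)^{c_k},\qquad N=\int_{\mathbb R^d}\pi(z)\,dz .$$
We use two published results, both under the hypothesis $\sum_kc_kP_k=I$.

- The geometric Brascamp–Lieb inequality of Ball and Barthe [18, 22] states that $N\le1$.
- Valdimarsson [24] classifies its optimizers. Suppose $N=1$, and every intersection $\bigcap_kH_k'$ with $H_k'\in\{H_k,H_k^\perp\}$ is $\{0\}$, that is, there are no independent subspaces. Then every $\mu_k$ is a Gaussian density.

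Following [23], take $\mu_k$ to be the density of $P_k\delta$. Then $\pi(\delta)>0$ almost surely, so $N>0$, and
$$\sum_kc_kh(P_k\delta)-h(\delta)=\mathbb E\log\frac{\mu(\delta)}{\pi(\delta)}=\mathrm{KL}(\mu\,\|\,\pi/N)+\log\frac1N .$$
Both terms on the right are nonnegative, which proves the inequality. Equality forces $N=1$ and $\mu=\pi$ almost everywhere. Under the intersection condition each $\mu_k$ is then Gaussian. So $\mu$ is the exponential of a quadratic polynomial, and $\delta$ is Gaussian. ∎
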